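\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the Cutset Bound for $l_p$ Gains of a Discrete-Time Synchronization Process: A Proof by Induction on the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Sarker and Roy on discrete-time linear networks that start at rest and have a constant, nonnegative state matrix with row sums at most one. The theorem says that the $l_p$ gain from a source to a target does not exceed the largest gain on any vertex cutset between them. The proof is one induction on the time horizon, whose step is the triangle inequality. It treats all $1\le p\le\infty$ and any number of sources together, and needs no connectivity assumption. For a single source, the companion bounds on Markov parameters, frequency responses (away from eigenvalues of the state matrix), and band energies are also recovered. Two examples show why the horizon is varied and why the weights are held constant.
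\end{abstract}

\section{Introduction}

When every node of a network averages the states of its neighbors, a disturbance should not grow as it travels. Sarker and Roy \cite[Theorem 1]{SR} made this precise for the discrete-time linear model with a stochastic or substochastic state matrix and a strongly connected graph. They showed that, for each $p$ and each time horizon, every cutset between the source and a target contains a vertex whose $l_p$ gain is at least that of the target.

Two methods have been used for such bounds. The first solves for the states beyond the cutset as convolutions of the cutset states, and bounds the total mass of the kernels through powers of an augmented matrix. Roy and Xue \cite[Theorem 3]{RX} used it for controllability Gramians, and it gives the case $p=\infty$ in \cite{SR}. The second fixes the horizon and uses convexity to compare each node with its neighbors. It then searches the graph for a cutset vertex, relying on the equality case of the comparison to get past ties. This gives the case $p<\infty$ in \cite{SR}, and Roy, Sarker and Xue \cite[Theorem 1]{RSX} used it for output energies in continuous time.

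This note proves the theorem of \cite{SR} without a kernel, an equality analysis, or a distinction between values of $p$. We keep from \cite{SR} the idea of comparing a node with its neighbors for a fixed input, but compare the node over horizon $k$ with its neighbors over horizon $k-1$. Induction on $k$ then finishes the proof. The induction itself is classical: it is the usual proof of the maximum principle for explicit difference schemes for the heat equation \cite[Ch.~2]{MM}. Our contribution is the observation that it applies to the norms of the truncated responses.

\section{Model and Goals}

Consider a network with nodes $1,\dots,n$ and a nonempty set $S$ of source nodes. The state $X(k)=[x_1(k),\dots,x_n(k)]^T$ obeys
\begin{equation}\label{eq:model}
X(k+1)=AX(k)+\sum_{s\in S}e_su_s(k),\qquad X(0)=0,
\end{equation}
where $e_s$ is the $s$th standard basis vector and the inputs are real. Throughout, $A=[a_{qi}]$ is a constant matrix with
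\begin{equation}\label{eq:A}
a_{qi}\ge0,\qquad \sum_i a_{qi}\le1\quad\text{for every }q.
\end{equation}
The digraph $\Gamma$ has an edge from $i$ to $q$ whenever $a_{qi}>0$. It need not be connected.

The following metrics of \cite{SR} are studied at a node $i$.
\begin{itemize}
\item The \textbf{$l_p$ gain}. Fix $1\le p\le\infty$, and let $\|x\|_{[k]}$ denote the $l_p$ norm of the vector $(x(0),\dots,x(k))$. The gain $G_p(i,k_f)$ is the maximum of $\|x_i\|_{[k_f]}$ over inputs whose samples $u_s(k)$, for $s\in S$ and $0\le k\le k_f$, form a vector of unit $l_p$ norm.
\item For a single source $s$, the \textbf{Markov parameters} $M_i(k)=e_i^TA^ke_s$.
\item For a single source $s$, the \textbf{frequency response} $H_i(e^{j\Omega})$, where $H_i(z)=e_i^T(zI-A)^{-1}e_s$.
\end{itemize}
The main goal is the cutset bound for the $l_p$ gain. The other two metrics are treated afterwards.

\section{Main Results: Induction on the Horizon}

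Fix a nonempty set $C$ of vertices. Call a vertex $q$ \textbf{separated} if every directed path from a source to $q$ contains a vertex of $C$. Endpoints count, and a single vertex is a path. We allow paths to repeat vertices, which does not change the notion. The set $C$ is a \textbf{separating cutset} for a target $q^*$ if $q^*$ is separated. This includes the cutsets of \cite{SR}, which must also exclude the source and the target.

The graph enters only through the following observation.

\begin{lemma}\label{lem}
If $q$ is separated and $q\notin C$, then $q$ is not a source, and every $i$ with $a_{qi}>0$ is separated.
\end{lemma}

\begin{proof}
Otherwise some path from a source to $q$ avoids $C$: either $q$ alone, or a path to $i$ that avoids $C$, followed by the edge from $i$ to $q$.
\end{proof}

The main result contains Theorem 1 of \cite{SR} and its multi-input version, Theorem 6 there.

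\begin{theorem}\label{thm:gain}
Consider the model \eqref{eq:model}--\eqref{eq:A}, a target $q^*$, and a separating cutset $C$. For every $1\le p\le\infty$, every horizon $k_f\ge0$, and every input,
\begin{equation}\label{eq:signal}
\|x_{q^*}\|_{[k_f]}\le\max_{c\in C}\|x_c\|_{[k_f]}.
\end{equation}
Consequently, $G_p(q^*,k_f)\le G_p(c,k_f)$ for some $c\in C$.
\end{theorem}

\begin{proof}
Let $\mu$ be the right side of \eqref{eq:signal}. We show by induction on $k=0,\dots,k_f$ that $\|x_q\|_{[k]}\le\mu$ for every separated $q$. This is clear if $k=0$ or $q\in C$. Otherwise $q$ is not a source, by Lemma~\ref{lem}, so
\[
\big(x_q(1),\dots,x_q(k)\big)=\sum_i a_{qi}\big(x_i(0),\dots,x_i(k-1)\big),
\]
and only separated vertices $i$ contribute. Since $x_q(0)=0$, the triangle inequality, the induction hypothesis and \eqref{eq:A} give
\begin{equation}\label{eq:step}
\|x_q\|_{[k]}\le\sum_i a_{qi}\|x_i\|_{[k-1]}\le\mu.
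\end{equation}
This proves \eqref{eq:signal}. For every input of unit norm we have $\mu\le\max_{c\in C}G_p(c,k_f)$, and the bound on the gain follows.
\end{proof}

\begin{remark}
Either earlier method can also be made to treat all $p$ at once by using the triangle inequality. The first would still need the convolution formula and the bound on its kernel \cite[Lemma 1]{SR}. The second would still need a separate argument to pass from neighbors to the cutset (see Section~\ref{sec:ex}). It is the shift from $k$ to $k-1$ in \eqref{eq:step} that removes these steps.
\end{remark}

\begin{remark}
Letting $k_f\to\infty$ in \eqref{eq:signal} gives the bound for infinite-horizon norms, with values in $[0,\infty]$. One may also take the supremum over any class of inputs. This yields the infinite-horizon and mixed-norm variants noted in \cite{SR}.
\end{remark}

The proof of the main theorem is now complete, and we turn to the companion results. Applied to the states themselves, the same induction gives Theorems 2(i) and 5 of \cite{SR}.

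\begin{theorem}\label{thm:point}
Consider the model \eqref{eq:model}--\eqref{eq:A}, a target $q^*$, and a separating cutset $C$. For every input and every $k_f\ge0$,
\[
\min_{c\in C,\ 0\le k\le k_f}x_c(k)\le x_{q^*}(k_f)\le\max_{c\in C,\ 0\le k\le k_f}x_c(k).
\]
For a single source and every $k\ge0$, it also holds that
\[
M_{q^*}(k)\le\max_{c\in C,\ 0\le t\le k}M_c(t).
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the maximum in the first display. Then $\mu\ge0$, because $X(0)=0$. We show by induction on $k\le k_f$ that $x_q(k)\le\mu$ for every separated $q$. This is clear if $k=0$ or $q\in C$. Otherwise Lemma~\ref{lem} and \eqref{eq:A} give $x_q(k)=\sum_i a_{qi}x_i(k-1)\le\mu$. Negating the input gives the lower bound. A unit impulse produces $x_i(t+1)=M_i(t)\ge0$, so the last claim is the upper bound with $k_f=k+1$.
\end{proof}

In the frequency domain, the time shift becomes a factor $z$. We take $|z|>1$ and pass to the limit, a form of the standard device of proving a maximum principle first under a strict inequality.

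\begin{theorem}\label{thm:freq}
Consider the model \eqref{eq:model}--\eqref{eq:A} with a single source $s$, a target $q^*$, and a separating cutset $C$.
\begin{enumerate}
\item[(i)] If $e^{j\Omega}$ is not an eigenvalue of $A$, then
\[
|H_{q^*}(e^{j\Omega})|\le\max_{c\in C}|H_c(e^{j\Omega})|.
\]
\item[(ii)] For every bounded band $[\Omega_1,\Omega_2]$, with the integrals taking values in $[0,\infty]$,
\[
\int_{\Omega_1}^{\Omega_2}\!|H_{q^*}(e^{j\Omega})|^2d\Omega\le\max_{c\in C}\int_{\Omega_1}^{\Omega_2}\!|H_c(e^{j\Omega})|^2d\Omega.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ be a compact set of frequencies at which $e^{j\Omega}$ is not an eigenvalue, and let $\nu$ be a finite Borel measure on $F$. For $r\ge1$, put
\[
v_i(r)=\Big(\int_F|H_i(re^{j\Omega})|^2\,d\nu(\Omega)\Big)^{1/2}.
\]
By \eqref{eq:A}, all eigenvalues of $A$ have modulus at most one, so $v_i$ is finite and continuous on $[1,\infty)$.

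Fix $r>1$, and choose $q$ to maximize $v_q(r)$ among the separated vertices. If $q\notin C$, then $q\ne s$ by Lemma~\ref{lem}, so $zH_q(z)=\sum_i a_{qi}H_i(z)$, and only separated vertices contribute. Hence
\[
r\,v_q(r)\le\sum_i a_{qi}v_i(r)\le v_q(r),
\]
which forces $v_q(r)=0$. Whether or not $q\in C$, it follows that $v_{q^*}(r)\le\max_{c\in C}v_c(r)$. By continuity this also holds at $r=1$.

For (i), take $\nu$ to be a point mass. For (ii), remove from the band the open $\varepsilon$-neighborhoods of its finitely many frequencies at which $e^{j\Omega}$ is an eigenvalue. Take Lebesgue measure on the rest, and let $\varepsilon\downarrow0$ using monotone convergence.
\end{proof}

\begin{remark}
The condition in (i) holds at every frequency if $A$ is irreducible and some row sum is below one. It holds for $\Omega\notin2\pi\mathbb{Z}$ if $A$ is stochastic and ergodic. These are the settings of Theorems 2(ii) and 3 of \cite{SR}. Part (ii) contains Theorem 4 there.
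\end{remark}

\section{Examples}\label{sec:ex}

Both examples have four nodes $s,c,w,q^*$, the single source $s$, and the cutset $C=\{c\}$.

The first shows what is lost by fixing the horizon. Without the shift, the local comparison takes the form $v_q\le\sum_i a_{qi}v_i$ for $q\ne s$. Let the nonzero weights be
\[
a_{cs}=a_{ww}=1,\qquad a_{q^*c}=a_{q^*w}=\tfrac12 .
\]
The numbers $v_s=v_c=1$, $v_{q^*}=2$, $v_w=3$ satisfy all these comparisons, yet $v_{q^*}>v_c$. Thus the fixed-horizon comparisons do not by themselves imply the cutset bound. In \cite{SR}, such solutions are excluded by strong connectivity and the equality analysis. With the shift, the comparison at $w$ reads $\|x_w\|_{[k]}\le\|x_w\|_{[k-1]}$, and the zero initial state excludes them at once.

The second shows that Theorem~\ref{thm:gain} can fail for time-varying weights when $p<\infty$. Let
\begin{gather*}
x_s(k+1)=u_s(k),\qquad x_c(k+1)=x_s(k),\\
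x_w(k+1)=x_c(k),
\end{gather*}
and let $x_{q^*}(k+1)$ equal $x_c(k)$ for even $k$ and $x_w(k)$ for odd $k$. Condition \eqref{eq:A} holds at each time, and $C$ separates $q^*$ from $s$ even in the union of the two graphs. Node $c$ merely delays the input, so $G_p(c,4)=1$. A unit impulse gives $x_{q^*}(3)=x_{q^*}(4)=1$, so $G_p(q^*,4)\ge2^{1/p}>1$.

\section{Application to Propagation Stability}

In \cite{SR}, a network is called strictly propagation stable when its response norms obey the cutset bound for every source, target, cutset and admissible input. That paper also anticipates extensions to some nonlinear and time-varying processes. The second example shows that a restriction is needed, and the proof of Theorem~\ref{thm:gain} supplies a sufficient one: domination by a constant matrix.

\begin{corollary}
Consider a constant matrix $A$ satisfying \eqref{eq:A}, and any signals $x_1,\dots,x_n$ that vanish at $k=0$ and satisfy
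\[
|x_q(k+1)|\le\sum_i a_{qi}|x_i(k)|\qquad(q\notin S,\ k\ge0).
\]
Then \eqref{eq:signal} holds for all $1\le p\le\infty$, all $k_f\ge0$, and every target $q^*$ and separating cutset $C$ in the graph of $A$.
\end{corollary}

\begin{proof}
The $l_p$ norm is monotone in the absolute values of the entries, so the first inequality of \eqref{eq:step} still holds for $q\notin S$. The induction used the dynamics only to obtain that inequality.
\end{proof}

For instance, the non-source nodes may follow $x_q(k+1)=\sum_i a_{qi}\,\phi_{qi}(k,x_i(k))$ with $|\phi_{qi}(k,\xi)|\le|\xi|$. This covers saturation, quantization toward zero, and lost messages that are replaced by zero.

\section{Conclusions}

For a discrete-time network that starts at rest and has a constant stochastic or substochastic state matrix, the norms of the truncated responses at non-source nodes satisfy the network's own recursion as an inequality. The cutset bound of Sarker and Roy follows by induction on the horizon, for all $1\le p\le\infty$ at once. The argument rests on the one-step delay in the update, and does not address the continuous-time model of \cite{RSX}.

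\end{document}
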